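# Choosing the Inductive Bias in Timely Language Generation: Occam's Razor Avoids Mode Collapse Whenever Any Order Does

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ganju, McVoy, Dughmi and Teng showed that when preferred strings must be generated before a deadline, a generator that stops hallucinating can be forced to density zero. Their hard collections are tailored to the preference order, which stands for an inductive bias. We ask whether a different bias would avoid the collapse. For every countable collection, we determine the timely density available to deterministic consistent generators when the order can be chosen: it is half of a variant of Kelley's intersection number. It equals $1/2$ for the chains behind the known impossibility, and $0$ on every target for the regular languages. We then show that sorting strings by Kolmogorov complexity is a universal choice for uniformly decidable collections. Under this order, a target admits positive density if and only if it does under *some* order, and admits density $1/2$ if and only if it does under *every* order. No computable order has the first property. Even so, for collections given by finite automata, positive density is attained under all superlinear deadlines by an algorithm that never consults the order.

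## 1 Introduction

A language model should produce valid strings, produce a wide range of them, and reach the plausible ones early. Generation in the limit, introduced by Kleinberg and Mullainathan [KM24], lets us study these demands without distributional assumptions. An adversary enumerates an unknown language from a countable collection, and a generator answers each example with a new string. The generator is *eventually consistent* if its answers are valid from some point on. Kleinberg and Wei [KW25, KW26a] added a preference order on strings and proved that such a generator can always cover a set of lower density $1/2$ in the target. This guarantee is the same for every order.

Ganju, McVoy, Dughmi and Teng [GMDT26] formalized the third demand. They read the order as an inductive bias toward simple strings, and credit the $i$-th string of the target only if it is produced by a deadline $D(i)$. On certain collections, eventual consistency then forces density zero, however generous the deadline. A vanishing rate of hallucination restores density $1/2$ under superlinear deadlines. They conclude that breadth which respects an inductive bias requires hallucination.

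Their hard collections are *measure-zero chains*: increasing sequences of languages, together with their union, in which each language has lower density zero. These chains are built after the order is fixed. In learning, however, one usually starts with the class and then picks a bias. Moreover, the best-known formalization of simplicity admits no such chain of decidable languages. When strings are sorted by Kolmogorov complexity, every infinite decidable language has positive lower density. This suggests the following question.

> *When consistent generators collapse under a deadline, is the collection at fault, or the order? Which collections still collapse when the order really is simplicity?*

We answer both parts. Related work is discussed further in Appendix A.

### 1.1 Technical Preliminaries

**Orders and Densities.** Let $U$ be a countably infinite universe and $\mathcal L=(L^1,L^2,\dots)$ a sequence of infinite subsets of $U$. An *order* $\pi$ is a listing $u_1,u_2,\dots$ of $U$ without repetition, and $u_n$ has *rank* $n$. Given $\pi$, write $A(n)=|A\cap\{u_1,\dots,u_n\}|$. The elements of a language $K$, in order, are $k_1,k_2,\dots$, and $K_i=\{k_1,\dots,k_i\}$. The lower density of $A$ in $K$ is
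$$d_\pi(A\mid K)=\liminf_{i\to\infty}|A\cap K_i|/i .$$

**The Game.** The adversary fixes a target $K\in\mathcal L$ and an enumeration $E=(e_1,e_2,\dots)$, meaning a sequence with range $K$. In round $t$ the generator sees $e_t$ and outputs an *unused* string $o_t$, one that has been neither observed nor output. It *hallucinates* if $o_t\notin K$. It is *eventually consistent* if it hallucinates finitely often for every target and enumeration. Generators need not be computable unless we say so.

**Timeliness.** A *deadline* is a nondecreasing $D:\mathbb N\to\mathbb N$ with $D(i)\ge i$. It is *superlinear* if $D(i)/i\to\infty$. As in [GMDT26], the *timely density* of a run is $\liminf_i\mu_i$, where
$$\mu_i=\frac1i\,\bigl|\{j\le i: k_j\in\{o_1,\dots,o_{D(j)}\}\}\bigr| .$$
The *value* $V_\pi(K)$ is the supremum of the timely densities that deterministic eventually consistent generators guarantee on all enumerations of $K$. Lemma 1 shows that it does not depend on $D$.

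Our impossibility results cover a wider class. A possibly randomized generator is *$D$-cautious* if, for every target and enumeration, its number of hallucinations by time $D(i)$, divided by $i$, tends to $0$ in probability. This includes all eventually consistent generators. It also includes all generators whose hallucination rate is $o(D^{-1}(t)/t)$, the barrier of [GMDT26], where $D^{-1}(t)=\min\{n:D(n)\ge t\}$.

**Neighborhoods.** Following [KW25], for finite $T\subseteq K$ let
$$N(K,T)=\{L\in\mathcal L: T\subseteq L\subseteq K\}.$$
We call $T$ a *weak tell-tale* of $K$ if $K\setminus L$ is finite for every $L\in N(K,T)$. Requiring one for every target is the weak Angluin condition [KMV24, CP25].

### 1.2 Overview of Results

Theorem 1 gives an exact formula for the best value obtainable by choosing the order, for one target or for any set of targets at once. Theorem 2 does the same for the worst order. It follows that every measure-zero chain has value $1/2$ under a suitable order. In contrast, the regular languages collapse on every target under every order (Corollary 1).

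Our main result, Theorem 3, is a trichotomy for the Kolmogorov order on uniformly decidable collections. The value is $0$ exactly when all orders give $0$. It is $1/2$ exactly when all orders give $1/2$. In the remaining case it is positive and bounded away from $1/2$.

Section 4 concerns computation. For collections of finite automata, one algorithm achieves positive density on every target that allows it (Theorem 4). Yet there is a single collection on which the Kolmogorov order succeeds and every computable order fails (Theorem 5).

## 2 The Best and Worst Orders for Consistent, Timely Generation

Suppose that $K$ has $n$ almost disjoint sublanguages, all consistent with the data. No order can give each of them density above $1/n$ in $K$. The following definition measures all obstructions of this kind, including conflicts between different targets.

**Definition 1 (Intersection Number).** Consider a finite list, with repetitions allowed, of pairs $(A^1,B^1),\dots,(A^n,B^n)$ of infinite sets with $A^j\subseteq B^j$. Its *overlap* is the largest value that
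$$\frac{|\{j:x\in A^j\}|}{|\{j:x\in B^j\}|}$$
takes at infinitely many $x\in\bigcup_jB^j$. For a nonempty set $\mathcal P$ of such pairs, $\iota(\mathcal P)$ is the infimum of the overlaps of nonempty lists from $\mathcal P$. For nonempty $\mathcal T\subseteq\mathcal L$, let
$$\kappa(\mathcal T)=\sup_{(T_K)}\ \iota\bigl(\{(L,K):K\in\mathcal T,\ L\in N(K,T_K)\}\bigr),$$
where the supremum is over all choices of a finite set $T_K\subseteq K$ for each $K\in\mathcal T$.

For a single target, write $\iota(K,T)=\iota(\{(L,K):L\in N(K,T)\})$ and $\kappa(K)=\sup_T\iota(K,T)$. The overlap of a list is then the largest fraction of its languages that have an infinite common intersection. So $\iota(K,T)$ is Kelley's intersection number [Kel59] of $N(K,T)$ modulo finite sets.

**Theorem 1 (Best Order).** *For every countable collection $\mathcal L$ and nonempty $\mathcal T\subseteq\mathcal L$,*
$$\sup_\pi\ \inf_{K\in\mathcal T}V_\pi(K)=\frac{\kappa(\mathcal T)}2 .$$
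*If $\kappa(K)=0$, then for every order, deadline $D$ and $D$-cautious generator, some enumeration of $K$ forces timely density $0$ almost surely.*

Taking $\mathcal T=\mathcal L$ gives the worst case over targets, as in [GMDT26].

**Theorem 2 (Worst Order).** *In every countable collection, the targets with a weak tell-tale have value $1/2$ under all orders. There is one order under which all other targets have value $0$.*

**Corollary 1.**

1. *If all finite intersections of members of $\mathcal L$ are infinite, some order gives every target value $1/2$. This applies to every measure-zero chain.*
2. *If $\mathcal L$ consists of all infinite regular languages, or all infinite context-free languages, over a finite alphabet, then $\kappa(K)=0$ for every $K\in\mathcal L$.*

Appendix B proves the corollary and gives further examples. The theorems rest on two lemmas. The first evaluates a fixed order in terms of
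$$\tau_\pi(K)=\sup_{T}\ \inf_{L\in N(K,T)}d_\pi(L\mid K).$$

**Lemma 1 (Value of a Fixed Order).** *Fix $\mathcal L$ and $\pi$.*

*(a) One deterministic eventually consistent generator has timely density at least $\tau_\pi(K)/2$ for every target $K$, enumeration and deadline.*

*(b) For every deadline $D$, $D$-cautious generator and target $K$, some enumeration forces timely density at most $\tau_\pi(K)$ almost surely. For deterministic generators the bound is $\tau_\pi(K)/2$.*

*In particular, $V_\pi(K)=\tau_\pi(K)/2$.*

**Lemma 2 (Realization).** *For every nonempty countable set $\mathcal P$ of pairs,*
$$\max_\pi\ \inf_{(A,B)\in\mathcal P}d_\pi(A\mid B)=\iota(\mathcal P).$$

*Proof of Theorem 1.* The sets $T_K$ can be chosen separately for each target, so
$$\inf_{K\in\mathcal T}\tau_\pi(K)=\sup_{(T_K)}\ \inf_{K\in\mathcal T}\ \inf_{L\in N(K,T_K)}d_\pi(L\mid K).$$
Take the supremum over $\pi$, exchange the two suprema and apply Lemma 2. This gives $\sup_\pi\inf_{K\in\mathcal T}\tau_\pi(K)=\kappa(\mathcal T)$. Both claims now follow from Lemma 1. ∎

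*Proof of Theorem 2.* A weak tell-tale gives $\tau_\pi(K)=1$ for all $\pi$. For the second claim, list the pairs $L\subseteq K$ in $\mathcal L$ with $K\setminus L$ infinite, each one infinitely often. If there are none, every target has a weak tell-tale.

Build $\pi$ in stages. At stage $m$, with $p$ strings already placed, append $m(p+1)$ new strings of $K\setminus L$ for the $m$-th pair. At that position $n$ we have $L(n)/K(n)\le1/m$. Then append the first unplaced string of a fixed listing of $U$. Every listed pair has $d_\pi(L\mid K)=0$. If $K$ has no weak tell-tale, every $N(K,T)$ contains such an $L$, so $\tau_\pi(K)=0$. ∎

### 2.1 Discussion of Lemma 1: Increasing Outputs Are Never Late

If valid outputs increase in rank, the $t$-th one occupies position at least $t$ in the target. It therefore meets even the identity deadline. The difficulty is that such a generator cannot return to strings it has passed. The full proof is in Appendix C.

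*Proof Sketch.* The generator sweeps through $U$ while holding a guess that is eventually contained in $K$. It takes half of the strings of the guess that it passes. Enlarging the guess never reduces the swept set. The generator shrinks its guess to $L$ only when the strings already swept, followed by the rest of $L$, are dense enough in every earlier-listed superset of $L$.

For the upper bound, the adversary repeatedly imitates a sparse member of $N(K,T)$, where $T$ is the data so far, until a long run of deadlines has expired. ∎

### 2.2 Discussion of Lemma 2: From Overlaps to Orders

The lemma says that finite counting arguments are the only obstacle to meeting countably many relative density constraints. The full proof is in Appendix D.

*Proof Sketch.* Summing over a prefix of $U$ shows that no order beats the overlap of a list. Conversely, fix $\theta<\iota(\mathcal P)$ and finitely many pairs. The minimax theorem supplies a finite block of strings in which each $A^j$ makes up more than a $\theta$ fraction of $B^j$. We concatenate such blocks, adding new pairs slowly. ∎

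## 3 Timely Generation under Occam's Razor

The order in Lemma 2 is designed for the collection. We now show that positive density needs no such design. From here on, $U$ is the set of strings over a finite alphabet. A collection is *uniformly decidable* if one algorithm decides, given $s$ and $x$, whether $x\in L^s$.

**Definition 2 (Occam Order).** An order is an *Occam order* if, for every partial computable $f:\mathbb N\to U$, there is an integer $c\ge1$ such that $f(n)$ has rank at most $cn$ whenever it is defined.

Sorting by plain Kolmogorov complexity $C$, with ties broken arbitrarily, gives an Occam order. Indeed, $C(f(n))\le\log_2n+O(1)$, and fewer than $2^{k+1}$ strings have complexity at most $k$. This property of the Kolmogorov order is standard; see Manin [Man14].

**Theorem 3 (Occam Trichotomy).** *For every Occam order $\pi$ there is $\gamma_\pi>0$ such that each target $K$ in each uniformly decidable collection satisfies exactly one of the following.*

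1. *$K$ has a weak tell-tale. Then every order gives value $1/2$.*
2. *$\kappa(K)=0$. Then every order gives value $0$.*
3. *Neither condition holds. Then $0<V_\pi(K)\le 1/2-\gamma_\pi$.*

*Thus $V_\pi(K)>0$ if and only if some order gives $K$ positive value, and $V_\pi(K)=1/2$ if and only if every order gives $K$ value $1/2$.*

The competing orders here are arbitrary. They may be uncomputable and chosen with knowledge of $K$.

Applying Definition 2 to an enumeration of a decidable language shows that it has positive lower density. This alone does not prove the theorem, because the bound depends on the language and $N(K,T)$ is usually infinite. The regular languages illustrate the point: under an Occam order they contain no measure-zero chain, yet all their values are zero. We need a single computable sequence that serves a whole neighborhood.

**Lemma 3 (Effective Boosting).** *Let $\mathcal L$ be uniformly decidable, and let $\theta$ be rational with $0<\theta<\iota(K,T)$. There is a computable sequence of distinct strings $y_1,y_2,\dots$ such that, whenever $L^s\in N(K,T)$,*
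$$|\{k\le n:y_k\in L^s\}|\ \ge\ \theta n-s^2-n^{3/4}\qquad\text{for all }n. \tag{1}$$

The gap below $1/2$ comes from the fact that *upper* densities have a bound that is independent of the language.

**Lemma 4 (Uniform Upper Density).** *For every Occam order there is $\delta>0$ such that every infinite computably enumerable $R\subseteq U$ has $R(n)\ge\delta n$ for infinitely many $n$.*

*Proof of Theorem 3.* Cases 1 and 2 follow from Theorems 2 and 1, and so they exclude each other. Suppose that neither holds.

Choose $T$ and a rational $\theta$ with $0<\theta<\iota(K,T)$, and take the sequence from Lemma 3. For some $c$, each $y_k$ has rank at most $ck$. Hence every $L\in N(K,T)$ has $L(n)\ge\theta n/c-o(n)$. Since $K(n)\le n$, we get $d_\pi(L\mid K)\ge\theta/c$. The constant $c$ does not depend on $L$, so $V_\pi(K)\ge\theta/(2c)$.

On the other hand, every neighborhood of $K$ contains some $L$ with $K\setminus L$ infinite. This difference is decidable, so Lemma 4 gives $L(n)/K(n)\le1-\delta$ for infinitely many $n$. Therefore $V_\pi(K)\le1/2-\delta/2$. ∎

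### 3.1 Discussion of Lemma 3: Boosting over an Undecidable Neighborhood

The construction behind Lemma 2 must know which languages lie inside $K$ and which of their intersections are infinite. Neither question is decidable in general. We therefore choose one string at a time, using a rule that can be checked with finitely many membership queries. Appendix E contains the full proofs of Lemmas 3 and 4.

*Proof Sketch.* Weight each candidate language by its current shortfall from frequency $\theta$. Search in parallel for a new string covering a $\theta$ fraction of the weight and for evidence that a candidate is not contained in $K$. Once the false candidates have been removed, the intersection number guarantees such a string. A quadratic potential keeps every shortfall sublinear. ∎

## 4 Computable Generators for an Uncomputable Order

The generator of Lemma 1 consults the order. If only positive density is wanted, this can be avoided. Call a uniformly decidable collection *Boolean-decidable* if an algorithm decides whether a given Boolean combination of its languages and of finite sets is empty. Any computable list of finite automata accepting infinite languages is an example.

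**Theorem 4 (Order-Blind Generation).** *Every Boolean-decidable collection has a computable, deterministic, eventually consistent generator with the following property. For every Occam order and every target with $\kappa(K)>0$, there is $\rho>0$ such that its timely density is at least $\rho$ for all enumerations of $K$ and all superlinear deadlines.*

By Theorem 1, no order and no cautious generator can succeed on any further target. The order itself, however, cannot in general be made computable, even when it is designed for the collection.

**Theorem 5 (No Computable Substitute).** *There is a uniformly decidable collection for which:*

- *some order gives every target value $1/2$;*
- *every Occam order gives every target positive value;*
- *every computable order gives some target value $0$.*

Finally, the positive bound in Theorem 3 depends on the target. No universal order can avoid this.

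**Proposition 1.** *There are two uniformly decidable collections, each having an order that gives all its targets value $1/2$, such that every order $\pi$ has $\inf_KV_\pi(K)=0$ on at least one of them.*

These three results are proved in Appendix F.

## 5 Discussion and Open Problems

Collapse under a deadline has two distinct causes. A measure-zero chain reflects a mismatch between the collection and the bias, and a change of bias removes it. The condition $\kappa(K)=0$ says that, whatever the data, the remaining sublanguages of $K$ can disagree about almost every string. No bias removes this second cause. For uniformly decidable collections, it is the only one that survives Occam's razor.

Several questions remain. For randomized generators, Lemma 1 determines when the value is zero, but otherwise determines it only within a factor of two. We have not settled whether Theorem 4 holds with membership queries alone, or whether Theorem 3 extends to uniformly enumerable collections. It would also be useful to know whether a time-bounded complexity order is universal for some natural class of efficiently presented collections.

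## Appendix A: Further Related Work

The closest work is [GMDT26], which defines timely density and gives a sufficient condition for collapse under a fixed order. Lemma 1(b) adapts its staged adversary and Borel–Cantelli argument. The last step in the proof of Theorem 4 follows its reduction between element-wise and prefix-wise density. Infinitely many hallucinations without deadlines are studied in [SBC26, PWZ26].

Other notions of breadth have been analyzed collection by collection for a fixed order. Kleinberg and Wei characterize index-based breadth through upper densities along towers of sublanguages [KW25], and the optimal Banach density of each target through neighborhoods of descending chains [KW26b]. Mehrotra et al. study set-based lower density under contamination [MVYZ25]. Our quantity $\tau_\pi$ belongs to this line, and we use it as a tool. The generator attaining it combines the critical languages of [KM24] with a slowly growing scope, as in the patient-scope algorithm of Cai et al. [CLS+26]. The race that costs a factor of two is from [KW25].

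Cai et al. also obtain optimal untimed density for finitely many given orders at once. To our knowledge, neither optimization over orders nor the Kolmogorov order has been studied in this model.

Kelley [Kel59] introduced intersection numbers to decide when a finitely additive measure can be uniformly large on a family of sets. Lemma 2 is an analogue for relative densities, and its condition on pairs resembles coherence conditions for conditional previsions [Wil07]. Lemma 3 uses the game-theoretic view of boosting [FS96] and the quadratic potential of approachability and regret matching [Bla56, HM00]. Lemma 4 reserves infinitely many scales for each program, a device familiar from work on approximating the halting problem [BDS16].

## Appendix B: Examples of Intersection Numbers

*Proof of Corollary 1.* For the first part, let $\mathcal P$ consist of all nested pairs in $\mathcal L$. For any list from $\mathcal P$, the ratio in Definition 1 equals $1$ on the infinite set $\bigcap_jA^j$. Hence $\iota(\mathcal P)=1$, and Lemma 2 gives an order with $\tau_\pi(K)=1$ for all $K$.

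For the second part, let $K$ be infinite and regular. By the pumping lemma, it contains all strings $uv^iw$ for some $u,v,w$ with $v$ nonempty. Given $T$ and $n$, the $n$ languages
$$T\cup\{uv^iw:i\equiv r \pmod n\},\qquad 0\le r<n,$$
belong to $N(K,T)$ and have pairwise finite intersections. So $\iota(K,T)\le1/n$ for all $n$. For context-free languages, use the strings $uv^iwx^iy$ from the context-free pumping lemma in the same way. ∎

**Example 1 (Half-Lines).** Let $\mathcal L$ consist of $\mathbb Z$ and all its half-lines. Every neighborhood of $\mathbb Z$ contains two opposite half-lines, whose overlap is $1/2$. In any list, at least half of the entries contain a common half-line. So $\kappa(\mathbb Z)=1/2$, and the best value for this target is $1/4$.

**Example 2 (Conflicting Targets).** Let $U=\mathbb N\cup\{*_1,\dots,*_m\}$. For each $a\le m$, include the target $K^a=\mathbb N\cup\{*_a\}$ and the languages $F\cup\{*_a\}\cup\{x\in\mathbb N:x\equiv a\pmod m\}$ for all finite $F\subseteq\mathbb N$. Each target has $\kappa(K^a)=1$. However, a list with one proper pair for each $a$ has overlap $1/m$, and the natural order attains this bound. So $\kappa(\mathcal L)=1/m$.

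## Appendix C: The Value of a Fixed Order

### C.1 Proof of Lemma 1(a)

Identify $U$ with $\mathbb N$ through $\pi$, and let $S_t=\{e_1,\dots,e_t\}$. An index $s$ is *consistent* at time $t$ if $S_t\subseteq L^s$. It is *critical* if, in addition, $L^s\subseteq L^r$ for every consistent $r\le s$.

The generator keeps a scope $m$ and a finite set $W_t$ of swept strings. Initially $m=0$, $o_0=0$ and $W_0=\emptyset$. Round $t$ has four steps.

1. Call $s>m$ *ready* if it is critical and, for every $r\le s$ with $L^s\subseteq L^r$ and every $n\ge o_{t-1}$,
$$|W_{t-1}|+|L^s\cap(o_{t-1},n]|\ \ge\ \bigl(d_\pi(L^s\mid L^r)-1/s\bigr)L^r(n). \tag{2}$$
If some index is ready, set $m$ to the least one. We call this a *promotion*.
2. Let $G_t$ be the intersection of the consistent languages of index at most $m$, or $U$ if there are none.
3. Let $o_t$ be the least element of $G_t\setminus S_t$ above $o_{t-1}$. If $t$ is a perfect square, skip that element and take the next one.
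4. Set $W_t=W_{t-1}\cup(G_t\cap(o_{t-1},o_t])$.

A promotion to $s$ makes $G_t=L^s$, and $G_t$ can only grow until the next promotion. So $G_t$ is always infinite, and the outputs are well defined, unused and increasing. Fix $K=L^z$ and an enumeration, and let $W=\bigcup_tW_t$.

**Consistency.** From some time on, every consistent $r\le z$ has $L^r\supseteq K$, so $z$ is critical. Suppose that $m$ stays below $z$ forever. Then there are finitely many promotions, and $G_t\supseteq K$ for all large $t$. Hence there is a constant $a$ such that, for $s=z$, the left side of (2) is at least $K(n)-a$.

For each of the finitely many relevant $r$, the quantity $K(n)-a$ is at least the right side of (2) for all large $n$. Since $o_{t-1}\to\infty$, the index $z$ is ready at all large times. This forces another promotion, a contradiction. So eventually $m\ge z$ and $G_t\subseteq K$. The generator is therefore eventually consistent, and $W\setminus K$ is finite.

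**Density of the swept set.** We claim that $\liminf_nW(n)/K(n)\ge\tau_\pi(K)$. If there are finitely many promotions, then eventually $G_t=K$ and the ratio tends to $1$.

Otherwise, fix a finite $T\subseteq K$. Every sufficiently late promotion, to an index $s$ at a time $t$, has $s\ge z$ and $T\subseteq S_t\subseteq L^s\subseteq K$. Let $t'$ be the time of the next promotion. For $o_{t-1}\le n\le o_{t'-1}$, the set $W$ contains both $W_{t-1}$ and $L^s\cap(o_{t-1},n]$. So (2) with $r=z$ gives
$$\frac{W(n)}{K(n)}\ \ge\ \inf_{L\in N(K,T)}d_\pi(L\mid K)-\frac1s .$$
These intervals cover all large $n$, and $s\to\infty$. Taking the supremum over $T$ proves the claim.

**Density of the outputs.** Each element of $W_t$ is an output, a member of $S_t$, or one of the $\lfloor\sqrt t\rfloor$ skipped strings. If $o_{t-1}\le n<o_t$, then exactly $t-1$ outputs are at most $n$, while $W(n)\le2t+\sqrt t$. Only finitely many outputs lie outside $K$. Hence the output set has lower density at least $\tau_\pi(K)/2$ in $K$.

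**Timeliness.** The first $t$ outputs and the strings skipped by time $t$ are distinct and at most $o_t$. All but a bounded number of them lie in $K$. For large $t$, therefore, $o_t=k_j$ with $j\ge t+\sqrt t-O(1)\ge t$. Since $D(j)\ge j\ge t$, all but finitely many outputs are credited. ∎

### C.2 Proof of Lemma 1(b)

Write $\tau=\tau_\pi(K)$. We build $E$ in stages. At stage $j$, append $k_j$ to the current finite sequence. Let $\ell$ be the resulting length and $T\subseteq K$ its range. Choose $L\in N(K,T)$ with $d_\pi(L\mid K)<\tau+1/j$, and extend the sequence to an enumeration $E^j$ of $L$.

Let $h(i)$ be the number of outputs outside $L$ by time $D(i)$ on $E^j$. Since the generator is $D$-cautious, there are arbitrarily large $i$ with
$$|L\cap K_i|<(\tau+1/j)\,i\qquad\text{and}\qquad\Pr[h(i)>i/j]\le2^{-j}.$$
Choose such an $i_j>\ell$, and keep the first $D(i_j)$ terms of $E^j$.

The limit $E$ enumerates $K$, and $i_j\to\infty$. For each random seed, the runs on $E$ and $E^j$ agree through time $D(i_j)$. Every string credited in $\mu_{i_j}$ is output by that time, so it lies in $L\cap K_{i_j}$ or is counted by $h(i_j)$. By the Borel–Cantelli lemma, almost surely $\mu_{i_j}\le\tau+2/j$ for all large $j$.

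For a deterministic generator, choose $E^j$ as follows. In each nonsquare round after $\ell$, reveal the least unused string of $L$. In each square round after $\ell$, reveal the least string of $L$ not yet revealed. The square rounds ensure that $E^j$ enumerates $L$.

Let $P$ be a finite initial segment of $L$. Suppose that the generator outputs $g\ge1$ strings of $P$ on $E^j$, the last in round $t\ge g$. In every nonsquare round in $(\ell,t]$, the string $o_t\in P$ was still unused when the adversary moved. So the adversary took an unused string of $P$ in each of those rounds, and
$$g+(t-\ell-\sqrt t)\le|P| .$$
It follows that $t=O(|P|)$ and $g\le|P|/2+O(\sqrt{|P|})$, with constants depending only on $\ell$.

Apply this to $P=L\cap K_{i_j}$. With $i_j$ chosen large enough, we obtain $\mu_{i_j}\le\tau/2+2/j$. ∎

## Appendix D: Realizing the Intersection Number

*Proof of Lemma 2.* **Upper bound.** Suppose that $d_\pi(A\mid B)\ge\theta$ for every pair in $\mathcal P$, and take a list with overlap $\lambda$. All but finitely many strings $x$ satisfy $\sum_j\mathbf 1_{A^j}(x)\le\lambda\sum_j\mathbf 1_{B^j}(x)$. Summing over the first $n$ strings gives
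$$(\theta-o(1))\sum_jB^j(n)\ \le\ \sum_jA^j(n)\ \le\ \lambda\sum_jB^j(n)+O(1).$$
Hence $\theta\le\lambda$, and so $\theta\le\iota(\mathcal P)$.

**Blocks.** For the converse we may assume $\iota(\mathcal P)>0$. List $\mathcal P$ as $(A^j,B^j)_{j\ge1}$, with repetition if it is finite. Choose positive rationals $\theta_1<\theta_2<\cdots$ tending to $\iota(\mathcal P)$.

Fix $m$. The sets in the first $m$ pairs divide $U$ into finitely many atoms, and the infinite atoms cover all but finitely many strings. Consider the zero-sum game in which the maximizer picks an infinite atom $\alpha$ and the minimizer picks $j\le m$. The payoff is the value of $\mathbf 1_{A^j}-\theta_m\mathbf 1_{B^j}$ on $\alpha$. Payoffs are rational, so both players have rational optimal mixed strategies.

Suppose that the value of the game were at most $0$. Clearing denominators in the minimizer's strategy would give a list with overlap at most $\theta_m<\iota(\mathcal P)$, which is impossible. So the value is positive. Clear denominators in the maximizer's strategy to get nonnegative integers $\nu_\alpha$, with sum $b_m$.

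An *$m$-block* is a set $X$ consisting of $\nu_\alpha$ strings from each infinite atom $\alpha$. It satisfies
$$|X\cap A^j|>\theta_m|X\cap B^j|\qquad\text{for all }j\le m .$$
In particular, $X$ meets every $B^j$ with $j\le m$. Since the atoms used are infinite, an $m$-block can be chosen to avoid any finite set.

**The order.** At stage $m$, append $n_m=m(b_{m+1}+m+1)$ disjoint $m$-blocks of unplaced strings, one block after another. Then append the first unplaced string of a fixed listing of $U$. This defines an order $\pi$.

Fix $q\ge j$, and consider a prefix of length $n$ that ends in stage $m+1$, where $m\ge q$. It consists of a fixed part from the stages before $q$, complete blocks from stages $q$ and later, and at most $b_{m+1}+m+1=n_m/m$ other strings. Stage $m$ alone gives $B^j(n)\ge n_m$. Therefore
$$A^j(n)\ \ge\ \theta_q\bigl((1-1/m)B^j(n)-O(1)\bigr).$$
So $d_\pi(A^j\mid B^j)\ge\theta_q$. Letting $q\to\infty$ completes the proof. ∎

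## Appendix E: Densities under an Occam Order

### E.1 Proof of Lemma 3

Let $I=\{s:L^s\in N(K,T)\}$. Let $I_h$ be the set of indices $s$ such that $T\subseteq L^s$ and every string of $L^s$ of length at most $h$ lies in $K$. The sets $I_h$ are uniformly decidable and decrease to $I$.

Given $y_1,\dots,y_n$, define the shortfall
$$\Delta_s(n)=\sum_{k=s^2}^{n}\bigl(\theta-\mathbf 1_{L^s}(y_k)\bigr),$$
which is $0$ when $n<s^2$. Write $a^+=\max(a,0)$, and set $h_0=0$. At step $n$, search exhaustively for an integer $h_n\ge h_{n-1}$ and a string $y_n\notin\{y_1,\dots,y_{n-1}\}$ with
$$\sum_{s\in I_{h_n},\ s^2\le n}\Delta_s(n-1)^+\,\bigl(\theta-\mathbf 1_{L^s}(y_n)\bigr)\ \le\ 0 . \tag{3}$$

**Termination.** Condition (3) is decidable. For large $h$, the sets $I_h$ and $I$ agree on the indices up to $\sqrt n$. If all the weights $\Delta_s(n-1)^+$ on these indices of $I$ vanish, any new string works. Otherwise, scale the weights to integers and regard them as multiplicities in a list from $N(K,T)$. This list has overlap greater than $\theta$, so infinitely many strings satisfy (3). The search therefore ends, and the sequence is computable.

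**Frequency.** Let
$$\Phi_n=\sum_{s\in I_{h_n},\ s^2\le n}\bigl(\Delta_s(n)^+\bigr)^2 .$$
Apply $((a+b)^+)^2\le(a^+)^2+2a^+b+b^2$ to each term, with $a=\Delta_s(n-1)$ and $b=\theta-\mathbf 1_{L^s}(y_n)$.

The terms $(a^+)^2$ sum to at most $\Phi_{n-1}$, because $I_{h_n}\subseteq I_{h_{n-1}}$ and an index with $s^2=n$ enters with shortfall $0$. The cross terms have nonpositive sum by (3). The terms $b^2$ sum to at most $\sqrt n$. Thus $\Phi_n\le\Phi_{n-1}+\sqrt n$, and $\Phi_n\le n^{3/2}$.

For $s\in I$ with $s^2\le n$, this gives $\Delta_s(n)\le n^{3/4}$, which implies (1). For $s^2>n$, the right side of (1) is negative. ∎

### E.2 Proof of Lemma 4

Let $R^0,R^1,\dots$ be a standard listing of the computably enumerable subsets of $U$. Suppose that $2^k\le n<2^{k+1}$, where $k$ is $2^e$ times an odd number. Define $f(n)$ to be the $n$-th distinct string enumerated into $R^e$, if there is one. This single function $f$ is partial computable. Let $c$ be its constant in Definition 2.

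If $R^e$ is infinite, then for each of the infinitely many such $k$, it contains $2^k$ distinct strings of rank at most $c\,2^{k+1}$. So $\delta=1/(2c)$ works. ∎

## Appendix F: Computability and the Limits of Universality

### F.1 Proof of Theorem 4

Effectively list all triples $(z,T,\theta)$ with $z\in\mathbb N$, $T\subseteq L^z$ finite and $\theta\in(0,1)$ rational. For the $r$-th triple, run the construction of Appendix E.1 with $K=L^z$, using the now decidable set $I$ in place of each $I_h$.

The new strings satisfying (3) form a Boolean combination of languages and a finite set, so we can decide whether any exist. If none do, take the first new string in length-lexicographic order. This yields total sequences $y^r$, computable uniformly in $r$. The sequence $y^r$ satisfies (1) whenever $\theta<\iota(L^z,T)$.

**The generator.** In round $t$, write $t$ as $2^{r-1}$ times an odd number. Let $G_t$ be the critical language of largest index at most $\sqrt t$, or $U$ if there is none. Criticality, defined in Appendix C.1, is decidable here. Output the first unused string among $y^r_1,\dots,y^r_{t^2}$ that lies in $G_t$. If there is none, output the length-lexicographically first unused string of $G_t$.

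For any target $K$, its index is eventually critical and at most $\sqrt t$. From then on $S_t\subseteq G_t\subseteq K$, so the generator is eventually consistent.

**Density.** Suppose that $\kappa(K)>0$. Fix $r$ whose triple has $L^z=K$ and $\theta<\iota(K,T)$. For large $t$, we have $G_t=L^s\in N(K,T)$ with $s^2\le t$. Put $n=\lceil4t/\theta\rceil$, which is at most $t^2$ for large $t$. By (1), at least $3t-n^{3/4}\ge2t$ of the strings $y^r_1,\dots,y^r_n$ lie in $G_t$. Fewer than $2t$ strings have been used. So in every late round assigned to $r$, the output is some $y^r_k$ with $k\le n$.

Fix an Occam order. These outputs have rank at most $ct$, for a constant $c\ge1$ that does not depend on the enumeration. The rounds assigned to $r$ have density $2^{-r}$. Hence the rounds $t\le i/c$ produce at least $2^{-r}i/c-O(1)$ strings of $K$ with rank at most $i$. All of them lie in $K_i$ and are output by time $i$.

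Such a string $k_j$ can be late only if $D(j)<i$. For superlinear $D$, this holds for $o(i)$ indices $j$. The timely density is therefore at least $\rho=2^{-r}/c$. ∎

### F.2 Proof of Theorem 5

Identify $U$ computably with $\mathbb N^3$, where $\mathbb N=\{1,2,\dots\}$. Let $\varphi_1,\varphi_2,\dots$ list the partial computable functions from $\mathbb N$ to $U$. Put
$$K^e=\{e\}\times\mathbb N^2,\qquad A^{e,j}=\{e\}\times\{j+1\}\times\mathbb N .$$

**The collection.** For each $e$, simulate $\varphi_e(1),\varphi_e(2),\dots$ in turn. Say that *phase $j$ ends* when $j^2$ distinct values in $K^e$ have appeared. At that moment, let $b_j$ be the least integer exceeding $b_{j-1}$, the number of simulated steps, and every coordinate of every value seen. Here $b_0=0$.

Let $B^e$ consist of the points $(e,1,b_j)$ for the phases that end. Whether $(e,1,b)\in B^e$ can be decided by simulating $b$ steps.

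The collection consists of all $K^e$ and, for each phase $j$ of $e$ that ends, the language
$$L^{e,j}=\bigl(\{e\}\times\{1,\dots,j\}^2\bigr)\cup A^{e,j}\cup B^e .$$
These pairs $(e,j)$ form a computably enumerable set, so the collection has a uniformly decidable listing. Languages with different $e$ are disjoint, and no member of the collection is a proper subset of any $L^{e,j}$.

**Good orders.** If finitely many phases of $e$ end, choose $T_{K^e}$ to exclude all proper sublanguages of $K^e$. For every other target take $T_K=\emptyset$. Consider a list of the resulting pairs, and let $e$ occur in it.

If finitely many phases of $e$ end, all its pairs have the form $(L,L)$, and the ratio in Definition 1 equals $1$ throughout any such $L$ in the list. Otherwise, $B^e$ is infinite and lies in every language belonging to $e$, so the ratio equals $1$ on $B^e$. Thus every list has overlap $1$. By Lemmas 1 and 2, some order gives every target value $1/2$. By Theorem 3, every Occam order gives every target positive value.

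**Computable orders.** Let $\pi$ be computable, with $u_n=\varphi_e(n)$. All phases of $e$ end, and $(e,1,b_j)$ is preceded by at least $j^2$ strings of $K^e$. So $|B^e\cap K^e_i|\le\sqrt i$, and
$$d_\pi(L^{e,j}\mid K^e)=d_\pi(A^{e,j}\mid K^e).$$
The sets $A^{e,j}$ are disjoint, so these lower densities sum to at most $1$ and tend to $0$. Every neighborhood of $K^e$ contains $L^{e,j}$ for all large $j$. Hence $V_\pi(K^e)=0$. ∎

### F.3 Proof of Proposition 1

Partition $U$ computably into infinite sets $X^{a,j}$, for $a\in\{0,1\}$ and $j\in\mathbb N$, and let $X^a=\bigcup_jX^{a,j}$. The collection $\mathcal L^a$ consists of the languages $K^{a,j}=X^{a,j}\cup X^{1-a}$ and $X^{a,j}\cup F$, for all $j$ and all finite $F\subseteq X^{1-a}$.

The two members of a nested pair in $\mathcal L^a$ have the same index $j$. Strings of $X^{a,j}$ lie in every language of $\mathcal L^a$ with that index and in no other. So all lists have overlap $1$, and Lemmas 1 and 2 give an order under which every target of $\mathcal L^a$ has value $1/2$.

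Now let $\pi$ be arbitrary. Choose $a$ such that $X^a(n)\le n/2$ for infinitely many $n$. For every $m$, some $j\le m$ has $X^{a,j}(n)\le n/(2m)$ at infinitely many of these $n$. At the same values of $n$, we have $K^{a,j}(n)\ge n/2$. Hence
$$\tau_\pi(K^{a,j})=d_\pi(X^{a,j}\mid K^{a,j})\le1/m,$$
and the infimum of the values on $\mathcal L^a$ is $0$. ∎
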